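\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\R{\mathbb{R}}
\def\ep{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Exp}{\mathrm{Exp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{An Elementary Approximation Scheme for Multinomial Logit Choice Probabilities with Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akcay, Berbeglia, and Lin (2026) proved that the probability of a customer's transaction history under the multinomial logit (MNL) model admits a randomized approximation scheme. Their proof rests on the Lov\'asz--Vempala algorithm for integrating log-concave functions, and their running time is polynomial in the ratio $R$ between the largest and smallest attraction values. We give a short proof that uses no result on integration, volume computation, or mixing times. Two copies of a Gibbs sampler are run with the same random numbers, and the concavity of the square root forces them together. The argument also replaces $R$ by $\log R$, so the scheme is fully polynomial for every MNL model. An appendix gives short proofs of the hardness and assortment theorems of the same paper.
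\end{abstract}

\section{Introduction} \label{sec:intro}

A customer who keeps the same preferences over several purchases reveals a partial order on the products. The probability of this partial order is the basic quantity in choice modeling with panel data. It is the customer's contribution to the likelihood, and every personalized choice probability is a ratio of two such quantities.

Akcay, Berbeglia, and Lin \cite{ABL26} determined how hard this probability is to compute under the multinomial logit (MNL) model. Exact computation is \#P-hard. On the other hand, their Theorem A.3 achieves relative error $\ep$ with probability $1-\delta$, in time polynomial in the input length, $1/\ep$, $\log(1/\delta)$, and the attraction ratio $R=v_{\max}/v_{\min}$. The proof writes the probability as a log-concave integral, truncates the domain, bounds its aspect ratio and the range of the integrand, and calls the algorithm of Lov\'asz and Vempala \cite{LV06}. Most of the difficulty lies in this last call, which draws on isoperimetric inequalities, the conductance of hit-and-run, rounding, and simulated annealing. This leads to the following question.
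\begin{center}
\emph{Does the approximation theorem have a short proof from first principles?}
\end{center}
We show that it does. The constraints are comparisons between coordinates, so there is a sampler built from maxima, minima, shifts, and averages. Such a sampler can be analyzed by one inequality on the real line.

\subsection{Our Results}

The estimation algorithms of \cite{ABL26} are evaluated by experiment, and we do not revisit them. The theorems of that paper are in its Appendix A. We take the approximation theorem, which is the deepest of them, as the main one.
\begin{itemize}
\item Our main contribution is a self-contained proof of this theorem (Theorem \ref{thm:main}) and of its conditional version (Corollary \ref{cor:cond}). Beyond basic properties of the exponential distribution, we use only the inequalities of Markov and Hoeffding.
\item The conclusion is stronger. We obtain a fully polynomial-time randomized approximation scheme (FPRAS) for arbitrary attraction values, whereas \cite{ABL26} obtains one when $R$ is polynomially bounded. The degree of our polynomial is large, and we claim no practical speedup.
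\item For completeness, we give short proofs of the other four theorems of \cite{ABL26}, on exact computation and assortment optimization. These streamline the existing arguments.
\end{itemize}

\subsection{Related Literature}

\subsubsection{Partial Orders under MNL}
Jagabathula and Vulcano \cite{JV18} introduced the partial-order model for panel data and replaced its likelihood by a product formula. Liu et al.\ \cite{LZL19} proposed a Gibbs sampler and an insertion-based sampler for MNL (Plackett--Luce) rankings conditioned on a partial order, and proved the latter efficient for a class of partial orders. The closest work is \cite{ABL26}, which contains the only earlier proof of the approximation theorem that we know. We share its first step, the classical representation of MNL by exponential arrival times.

\subsubsection{Sampling and Counting Linear Extensions}
For equal attraction values, the problem is to count linear extensions, which is \#P-hard \cite{BW91}. Approximation schemes follow from volume computation \cite{DFK91}, from conductance \cite{KK91}, and from path coupling \cite{BD99,Wil04}. More recent samplers are analyzed by optimal transport \cite{Wan26} and, for certain weighted distributions, by spectral expansion \cite{LLO25}. Our last step, from sampling to estimation, is the standard reduction of Jerrum, Valiant, and Vazirani \cite{JVV86}.

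\subsubsection{Monotone Samplers}
Our sampler is a product slice sampler \cite{ES88,Nea03}. Monotone coupling is a standard tool \cite{PW96}. It has been applied to slice samplers \cite{MMR01}, to ordered points on an interval \cite{RW05}, and to posets of height two \cite{Hub14}. Concave weights drive the couplings in \cite{BD99,Wil04}, and contraction of order-preserving maps in a relative maximum norm is a classical idea \cite{Tho63}. What we add is the comparison with $x+\Delta\sqrt{x}$ in Lemma \ref{lem:contract}, which handles all partial orders and all attraction values at once. We have not found it in the literature.

\subsection{Organization}
Section \ref{sec:pre} fixes the notation. Section \ref{sec:main} contains the whole proof of the approximation theorem, and Section \ref{sec:con} closes with two questions. Appendix \ref{sec:other}, which is independent of Section \ref{sec:main}, treats the remaining theorems.

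\section{Preliminaries} \label{sec:pre}

Section \ref{sec:panel} recalls the setting of \cite{ABL26}, and Section \ref{sec:mnl} restates it in terms of arrival times.

\subsection{Choice Modeling with Panel Data} \label{sec:panel}

The products are $[n]=\{1,\dots,n\}$, option $0$ stands for no purchase, and $S_+:=S\cup\{0\}$. A customer draws utilities $u_0,\dots,u_n$ once. For $S\subseteq[n]$ and $j\in S_+$, the event $\cE(j,S)$ says that $j$ has the highest utility in $S_+$. For a history $\cD=\{(j_\ell,S_\ell)\mid \ell\in[k]\}$, we write
\[
\cE_\cD:=\bigcap_{\ell\in[k]}\cE(j_\ell,S_\ell),\qquad \pi_\cD:=\Pr[\cE_\cD],\qquad
\pi_\cD(j,S):=\frac{\pi_{\cD\cup\{(j,S)\}}}{\pi_\cD},
\]
where the last definition requires $\pi_\cD>0$. The history induces a directed graph on $[n]_+$, with an arc from $j_\ell$ to every other element of $(S_\ell)_+$. If this graph has a cycle, then $\pi_\cD=0$. Otherwise it is a directed acyclic graph (DAG).

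\subsection{Multinomial Logit Choice Model} \label{sec:mnl}

An MNL model is given by rational attraction values $v_j>0$. The variables $u_j-\ln v_j$ are independent, with distribution function $\exp(-e^{-x})$. Hence the \emph{arrival times} $T_j:=e^{-u_j}$ are independent and satisfy $\Pr[T_j>t]=e^{-v_jt}$. Earlier arrivals are preferred. Scaling $v$ does not affect the law of the arrival order, so we may assume that $\min_j v_j=1$.

For a DAG $D$ whose vertices carry attraction values, let $\cE_D$ be the event that $T_i<T_j$ for every arc $(i,j)$, and let $\pi_D:=\Pr[\cE_D]>0$. If $\cD$ induces $D$, then $\pi_\cD=\pi_D$.

\section{Approximating the Transaction Probability under MNL} \label{sec:main}

In this section, we prove the following strengthening of \cite[Theorem A.3]{ABL26}.

\begin{theorem} \label{thm:main}
There is a randomized algorithm that takes an MNL model $v$, a history $\cD$, and $\ep,\delta\in(0,1)$, and outputs $\hat\pi_\cD$ with
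\[
\Pr\big[(1-\ep)\pi_\cD\le\hat\pi_\cD\le(1+\ep)\pi_\cD\big]\ge1-\delta .
\]
Its running time is polynomial in the input length, $1/\ep$, and $\log(1/\delta)$.
\end{theorem}

The proof has three steps. Section \ref{sec:sampler} defines a sampler for the arrival order conditional on $\cE_D$. Section \ref{sec:analysis} shows that it converges. Section \ref{sec:count} turns samples into an estimate. Throughout, $D$ is a DAG on $[m]$, all $v_j\ge1$, and $V:=\sum_j v_j$.

\subsection{The Sampler} \label{sec:sampler}

Form $D^*$ from $D$ by adding, for each $j\in[m]$, a \emph{deadline} vertex $j^*$ and an arc $(j,j^*)$. Let $T_{j^*}$ be $T_j$ plus an independent exponential variable of rate $v_j$. The pair $(T_j,T_{j^*})$ has density $v_j^2e^{-v_jx_{j^*}}$ on $0\le x_j\le x_{j^*}$. Thus the law $\mu$ of all $2m$ times, conditional on $\cE_D$, has density proportional to
\begin{equation} \label{eq:density}
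\exp\Big(-\sum_{j\in[m]}v_jx_{j^*}\Big)
\quad\text{on}\quad
K:=\{x\in\R_{>0}^{2m}\mid x_i\le x_{i'}\text{ for every arc }(i,i')\text{ of }D^*\}.
\end{equation}

For $j\in[m]$, let $a_j(x)$ be the largest coordinate at an in-neighbor of $j$, or $0$ if there is none. Let $b_j(x)$ be the smallest coordinate at an out-neighbor of $j$ in $D^*$. An \emph{update at $j$} draws independent $\xi\sim\Exp(1)$ and $\alpha$ uniform on $(0,1)$, and sets
\begin{equation} \label{eq:update}
x_{j^*}\leftarrow x_j+\xi/v_j,\qquad\text{and then}\qquad x_j\leftarrow(1-\alpha)\,a_j(x)+\alpha\, b_j(x).
\end{equation}
By \eqref{eq:density}, each assignment redraws one coordinate from its conditional law given the others. Updates therefore preserve $\mu$. A \emph{sweep} performs the updates at $1,\dots,m$ in turn.

Given an accuracy $\eta\in(0,1)$, the sampler runs as follows.
\begin{description}
\item[Step 1 (Initialization):] Let $\theta:=\eta/(17m^2)$, and set all coordinates of $Y$ to $1/\theta$.
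\item[Step 2 (Sweeps):] Apply $N:=\lceil16\,\theta^{-4}\ln(2V/\theta^4)\rceil$ sweeps to $Y$.
\item[Step 3 (Output):] List $[m]$ in increasing order of $Y_j$.
\end{description}

\subsection{Convergence of the Sampler} \label{sec:analysis}

Call $x\in K$ \emph{separated} if its sorted coordinates $z_1\le\dots\le z_{2m}$ satisfy
\[
z_1\ge\theta/V,\qquad z_{2m}\le1/\theta,\qquad z_{s-1}\le(1-\theta^2)z_s\quad\text{for }2\le s\le 2m.
\]
The first lemma is an instance of the classical independence of exponential spacings \cite{Ren53}.

\begin{lemma} \label{lem:sep}
A sample from $\mu$ is separated with probability at least $1-4m\theta$.
\end{lemma}

\begin{proof}
Condition on the order of the $2m$ coordinates, and put $z_0:=0$. The spacings $g_s:=z_s-z_{s-1}$ are linear coordinates that range over the positive orthant. In these coordinates, \eqref{eq:density} becomes $\exp(-\sum_sW_sg_s)$, where $W_s$ is the sum of $v_j$ over the deadlines $j^*$ in position $s$ or later. The last position holds a deadline, so $V=W_1\ge\dots\ge W_{2m}\ge1$.

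Hence the variables $W_sg_s$ are independent $\Exp(1)$. By the union bound, they are all at least $\theta$, except with probability at most $2m\theta$. By Markov's inequality, their sum is at most $1/\theta$, except with probability at most $2m\theta$. When both hold,
\[
g_s\ge\frac{\theta}{W_s}\qquad\text{and}\qquad z_s\le\frac1{W_s}\sum_{r\le s}W_rg_r\le\frac1{\theta W_s}.
\]
This gives $z_1\ge\theta/V$, $z_{2m}\le1/\theta$, and $g_s\ge\theta^2z_s$.
\end{proof}

The second lemma is the core of the proof. It says that averaging pushes a point from under a concave curve to strictly under it.

\begin{lemma} \label{lem:contract}
Let $x,y\in K$ and $\Delta\ge0$ satisfy
\begin{equation} \label{eq:barrier}
x_i\le y_i\le x_i+\Delta\sqrt{x_i}\qquad\text{for all }i\in[m].
\end{equation}
Update both points at $j$ with the same $\xi$ and $\alpha$. Then \eqref{eq:barrier} still holds. If the updated $x$ is separated, then \eqref{eq:barrier} holds for $i=j$ with $(1-\theta^4/8)\Delta$ in place of $\Delta$.
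\end{lemma}

\begin{proof}
After the first assignment, $y_{j^*}-x_{j^*}=y_j-x_j$ and $x_{j^*}\ge x_j$, so \eqref{eq:barrier} also holds for $i=j^*$. At this moment, put $a:=a_j(x)$ and $b:=b_j(x)$. The function $w\mapsto w+\Delta\sqrt w$ is increasing, so it commutes with maxima and minima. Therefore
\[
a\le a_j(y)\le a+\Delta\sqrt a,\qquad b\le b_j(y)\le b+\Delta\sqrt b.
\]
The new value of $x_j$ is $t:=(1-\alpha)a+\alpha b\in[a,b]$. Averaging the two bounds shows that the new $y_j$ satisfies
\begin{equation} \label{eq:chord}
0\le y_j-t\le\Delta\big((1-\alpha)\sqrt a+\alpha\sqrt b\big)
=\Delta\left(\sqrt t-\frac{(\sqrt t-\sqrt a)(\sqrt b-\sqrt t)}{\sqrt a+\sqrt b}\right).
\end{equation}
The equality holds because both bracketed expressions equal $\sqrt a+(t-a)/(\sqrt a+\sqrt b)$. The fraction in \eqref{eq:chord} is nonnegative, which proves the first claim.

If the updated $x$ is separated, then $a\le(1-\theta^2)t$ and $t\le(1-\theta^2)b$. Since $\sqrt{1-\theta^2}\le1-\theta^2/2$, we get
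\[
\sqrt t-\sqrt a\ge\frac{\theta^2}{2}\sqrt t,\qquad
\sqrt b-\sqrt t\ge\frac{\theta^2}{2}\sqrt b\ge\frac{\theta^2}{4}(\sqrt a+\sqrt b).
\]
The fraction is then at least $\theta^4\sqrt t/8$.
\end{proof}

The contraction factor does not involve $v$. The attraction values affect only the starting distance and the required final distance, which is why $N$ is logarithmic in $V$.

\begin{proposition} \label{prop:sample}
The sampler can be implemented in time polynomial in $m$, $1/\eta$, and the encoding length of $v$, so that its output is within total variation distance $\eta$ of the arrival order conditional on $\cE_D$.
\end{proposition}

\begin{proof}
We first treat exact arithmetic and then account for rounding.

\paragraph{Coupling.}
For the analysis only, start a second copy $X$ from $\mu$ and update it with the same random numbers as $Y$. Then $X$ has law $\mu$ at all times. Call a sweep \emph{good} if $X$ is separated after each of its $m$ updates. By Lemma \ref{lem:sep}, the expected number of other sweeps is at most $4m^2\theta N$. By Markov's inequality, at least $N/2$ sweeps are good, except with probability at most $8m^2\theta$. Also, $X$ is separated at the start and at the end, except with probability at most $8m\theta$. Assume these events, which together fail with probability at most $16m^2\theta$.

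At the start, $\theta/V\le X_i\le1/\theta=Y_i$, so \eqref{eq:barrier} holds with $\Delta=\theta^{-1}\sqrt{V/\theta}$. By Lemma \ref{lem:contract}, every sweep preserves \eqref{eq:barrier}, and after a good sweep we may multiply $\Delta$ by $1-\theta^4/8$. At the end, for every $i\in[m]$,
\[
0\le\frac{Y_i-X_i}{X_i}\le\frac{\Delta}{\sqrt{X_i}}\le\frac{V}{\theta^2}\,e^{-\theta^4N/16}\le\frac{\theta^2}{2}.
\]
If $X_i<X_j$ for $i,j\in[m]$, separation now gives
\begin{equation} \label{eq:margin}
Y_j-Y_i\ge X_j-X_i-\frac{\theta^2}{2}X_i\ge\frac{\theta^2}{2}X_j\ge\frac{\theta^3}{2V}.
\end{equation}
So the output is the order of $X_1,\dots,X_m$, and that order has exactly the target law.

\paragraph{Finite Precision.}
There are $M:=mN$ updates. Write $\xi=-\ln\beta$ with $\beta$ uniform on $(0,1)$. Generate only the first $2q$ bits of each $\alpha$ and $\beta$, and evaluate \eqref{eq:update} to absolute precision $2^{-q}$. If some $\beta<2^{-q}$, which has probability at most $M2^{-q}$, output any order.

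Otherwise every $\xi$ is at most $q$, truncating $\beta$ changes $\xi$ by at most $2^{-q}$, and the exact coordinates stay at most $1/\theta+Mq$. For fixed $\xi$ and $\alpha$, an update is $1$-Lipschitz in the maximum norm, so the errors of the updates add. Their total is $O(M(1/\theta+Mq)2^{-q})$. A suitable $q=O(\log(MV/\theta))$ makes this less than half the margin in \eqref{eq:margin} and makes $M2^{-q}\le\theta$. The output then differs from the order of $X$ with probability at most $16m^2\theta+\theta\le\eta$.
\end{proof}

\subsection{From Sampling to Estimation} \label{sec:count}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Output $0$ if the graph induced by $\cD$ has a cycle. Otherwise call it $D$, and let $m:=n+1$ and $\eta:=\ep/(4m^2)$. Let $p_j$ be the probability that $j$ arrives first, conditional on $\cE_D$. If $p_j>0$, then $j$ has no incoming arc. Without conditioning, $j$ arrives first with probability $v_j/V$, and the remaining waiting times are then independent exponentials with their original rates. Hence
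\begin{equation} \label{eq:recursion}
\pi_D=\frac{v_j}{Vp_j}\,\pi_{D-j}\qquad\text{whenever }p_j>0.
\end{equation}

Draw $\lceil\eta^{-2}\ln(2m^2/\delta)\rceil$ independent orders using Proposition \ref{prop:sample}, and let $\hat p_i$ be the fraction that begin with $i$. Choose $j$ with the largest $\hat p_j$, so that $\hat p_j\ge1/m$, and record the factor $v_j/(V\hat p_j)$. Delete $j$, update $V$, and repeat with fresh samples, keeping the original values of $m$ and $\eta$. After $m$ rounds, the graph is empty and has probability $1$. Output the product $\hat\pi_\cD$ of the recorded factors.

By Hoeffding's inequality and the union bound, with probability at least $1-\delta$ we have $|\hat p_i-p_i|\le2\eta$ for all $i$ in all rounds. Then each chosen $j$ satisfies $|p_j/\hat p_j-1|\le2\eta m=\ep/(2m)$, and in particular $p_j>0$. By \eqref{eq:recursion}, $\hat\pi_\cD/\pi_\cD$ is the product of these $m$ ratios $p_j/\hat p_j$. Therefore
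\[
1-\ep\le\Big(1-\frac{\ep}{2m}\Big)^m\le\frac{\hat\pi_\cD}{\pi_\cD}\le\Big(1+\frac{\ep}{2m}\Big)^m\le1+\ep .
\]
The algorithm makes polynomially many calls to a polynomial-time sampler.
\end{proof}

The conditional statement \cite[Theorem A.6]{ABL26} follows, again with no restriction on $R$.

\begin{corollary} \label{cor:cond}
Under MNL, $\pi_\cD(j,S)$ admits an FPRAS for histories $\cD$ whose induced graph is acyclic.
\end{corollary}

\begin{proof}
Estimate $\pi_{\cD\cup\{(j,S)\}}$ and $\pi_\cD$ with parameters $\ep/3$ and $\delta/2$, and divide. Both $(1+\ep/3)/(1-\ep/3)$ and its reciprocal lie in $[1-\ep,1+\ep]$.
\end{proof}

\section{Conclusion} \label{sec:con}

The approximation theorem for MNL with panel data follows from two facts: conditioned arrival times are rarely close in ratio, and a chord of the square root lies below its graph. We chose crude bounds to keep the proof short, and they lead to $O(n^{16}\ep^{-4}\log(nR/\ep))$ sweeps per sample. It would be useful to find the true convergence rate of the sampler. Our argument depends on independent arrival times, and it leaves open whether $\pi_\cD$ admits an FPRAS under the Markov chain choice model.

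\begin{thebibliography}{MMR01}

\bibitem[ABL26]{ABL26} Y.~Akcay, G.~Berbeglia, and Y.-S.~Lin. Estimation, prediction, and assortment optimization for Markov chain choice models with panel data. arXiv:2607.09817, 2026.

\bibitem[BD99]{BD99} R.~Bubley and M.~Dyer. Faster random generation of linear extensions. \emph{Discrete Mathematics}, 201:81--88, 1999.

\bibitem[BGG16]{BGG16} J.~Blanchet, G.~Gallego, and V.~Goyal. A Markov chain approximation to choice modeling. \emph{Operations Research}, 64(4):886--905, 2016.

\bibitem[BW91]{BW91} G.~Brightwell and P.~Winkler. Counting linear extensions. \emph{Order}, 8(3):225--242, 1991.

\bibitem[CGWW23]{CGWW23} N.~Chen, P.~Gao, C.~Wang, and Y.~Wang. Assortment optimization for the multinomial logit model with repeated customer interactions. SSRN 4526247, 2023.

\bibitem[DFK91]{DFK91} M.~Dyer, A.~Frieze, and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{Journal of the ACM}, 38(1):1--17, 1991.

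\bibitem[ES88]{ES88} R.~G.~Edwards and A.~D.~Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Physical Review D}, 38:2009--2012, 1988.

\bibitem[FT17]{FT17} J.~B.~Feldman and H.~Topaloglu. Revenue management under the Markov chain choice model. \emph{Operations Research}, 65(5):1322--1342, 2017.

\bibitem[Hub14]{Hub14} M.~Huber. Near-linear time simulation of linear extensions of a height-2 poset with bounded interaction. \emph{Chicago Journal of Theoretical Computer Science}, 2014.

\bibitem[JV18]{JV18} S.~Jagabathula and G.~Vulcano. A partial-order-based model to estimate individual preferences using panel data. \emph{Management Science}, 64(4):1609--1628, 2018.

\bibitem[JVV86]{JVV86} M.~Jerrum, L.~Valiant, and V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science}, 43:169--188, 1986.

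\bibitem[KK91]{KK91} A.~Karzanov and L.~Khachiyan. On the conductance of order Markov chains. \emph{Order}, 8(1):7--15, 1991.

\bibitem[LLO25]{LLO25} J.~Leake, K.~Lindberg, and S.~Oveis Gharan. Optimal trickle-down theorems for path complexes via $\mathcal C$-Lorentzian polynomials with applications to sampling and log-concave sequences. Preprint, 2025.

\bibitem[LV06]{LV06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{FOCS}, pages 57--68, 2006.

\bibitem[LZL$^+$19]{LZL19} A.~Liu, Z.~Zhao, C.~Liao, P.~Lu, and L.~Xia. Learning Plackett--Luce mixtures from partial preferences. In \emph{AAAI}, 2019.

\bibitem[MMR01]{MMR01} A.~Mira, J.~M{\o}ller, and G.~O.~Roberts. Perfect slice samplers. \emph{Journal of the Royal Statistical Society, Series B}, 63:593--606, 2001.

\bibitem[Nea03]{Nea03} R.~M.~Neal. Slice sampling. \emph{Annals of Statistics}, 31(3):705--767, 2003.

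\bibitem[PW96]{PW96} J.~G.~Propp and D.~B.~Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures \& Algorithms}, 9:223--252, 1996.

\bibitem[R\'en53]{Ren53} A.~R\'enyi. On the theory of order statistics. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4:191--231, 1953.

\bibitem[RW05]{RW05} D.~Randall and P.~Winkler. Mixing points on an interval. In \emph{ANALCO}, 2005.

\bibitem[Tho63]{Tho63} A.~C.~Thompson. On certain contraction mappings in a partially ordered vector space. \emph{Proceedings of the American Mathematical Society}, 14:438--443, 1963.

\bibitem[Wan26]{Wan26} H.~Wang. Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829, 2026.

\bibitem[Wil04]{Wil04} D.~B.~Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. \emph{Annals of Applied Probability}, 14(1):274--325, 2004.

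\end{thebibliography}

\appendix

\section{Hardness and Assortment Results} \label{sec:other}

Section \ref{sec:exact} treats exact computation, and Section \ref{sec:assort} treats assortment optimization.

\subsection{\#P-hardness} \label{sec:exact}

We use the theorem that counting the linear extensions of a DAG is \#P-hard \cite{BW91}. Its relevance to the MNL likelihood was noted in \cite{JV18}, and we claim no novelty for the reduction. With equal attraction values, the numerical estimates in \cite{ABL26} are unnecessary.

\begin{theorem}[{\cite[Theorems A.1 and A.2]{ABL26}}]
Under MNL, both $\pi_\cD$ and $\pi_\cD(j,S)$ are \#P-hard to compute.
\end{theorem}

\begin{proof}
Given a DAG on $[n]$, let $S_i$ consist of $i$ and its out-neighbors. Put $\cD_\ell:=\{(i,S_i)\mid 1\le i\le\ell\}$ and $v_0=\dots=v_n=1$. The ranking of $[n]_+$ is uniform, and it satisfies $\cD_n$ exactly when it is a linear extension of the DAG followed by $0$. So the number of linear extensions is
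\[
(n+1)!\,\pi_{\cD_n}=(n+1)!\prod_{\ell=1}^n\pi_{\cD_{\ell-1}}(\ell,S_\ell).\qedhere
\]
\end{proof}

\subsection{Conditional Assortment Optimization} \label{sec:assort}

Given revenues $r_j\ge0$, conditional assortment optimization (CAO) maximizes $\sum_{j\in S}r_j\pi_\cD(j,S)$ over $S\subseteq[n]$. The transparent version (TCAO) also requires $j_\ell\in S_+$ for all $\ell\in[k]$.

As in \cite{CGWW23,ABL26}, we reduce from the NP-complete partition problem. Our constants make the revenue loss a multiple of a square, which removes the need for the lemma that \cite{ABL26} imports from \cite{CGWW23}.

\begin{theorem}[{\cite[Theorem A.7]{ABL26}}]
Under MNL, CAO is NP-hard for histories with a single transaction.
\end{theorem}

\begin{proof}
Let $c_1,\dots,c_m$ be positive integers with sum $C$. Give product $i\in[m]$ the parameters $(v_i,r_i)=(c_i/C,7)$. Add products $f$ and $z$ with parameters $(1/2,17)$ and $(1,0)$, respectively. Put $v_0=1$ and $\cD=\{(z,\{z\})\}$, so that $\pi_\cD=1/2$.

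Removing $z$ from an offer set cannot lower the revenue under any ranking, so let $z\notin S$. Write $y:=\sum_{j\in S}v_j$. A product $j\in S$ is first in $S_+$ with probability $v_j/(y+1)$. If moreover $0$ precedes $z$, then $j$ is first in $S_+\cup\{z\}$, so this joint event has probability $v_j/(2(y+2))$. Subtracting and dividing by $\pi_\cD$ gives
\[
\pi_\cD(j,S)=\frac{2v_j}{y+1}-\frac{v_j}{y+2}=\frac{v_j(y+3)}{(y+1)(y+2)}.
\]
If $f\notin S$, the expected revenue is at most $7$. If $f\in S$, then $\sum_{j\in S}r_jv_j=7y+5$, and the expected revenue is
\[
\frac{(7y+5)(y+3)}{(y+1)(y+2)}=8-\frac{(y-1)^2}{(y+1)(y+2)}.
\]
Thus the optimum is $8$ exactly when some subset of the $c_i$ sums to $C/2$.
\end{proof}

In the Markov chain (MC) model, the customer walks on $[n]_+$ with a given initial law and transition matrix $\rho$, and reaches $0$ almost surely from every state. Here $\cE(j,S)$ is the event that the walk first enters $S_+$ at $j$. We use the known result that $\sum_{j\in S}r_j\Pr[\cE(j,S)]$ can be maximized over $S\subseteq[n]$ in polynomial time \cite{BGG16,FT17}.

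The next proof keeps the revenue rescaling of \cite{ABL26}, and replaces the enumeration of orders by a recursion over subsets. Since $2^k\le2\cdot k!$, it implies \cite[Theorem A.9]{ABL26}, whose running time is polynomial in $k!$ and the input length.

\begin{theorem}
Under MC, TCAO can be solved in time polynomial in $2^k$ and the input length.
\end{theorem}

\begin{proof}
Assume $k\ge1$ and let $U:=\bigcup_\ell S_\ell$. On $\cE_\cD$, the walk first enters $U_+$ at some $j_\ell$, which lies in $S_+$ for every feasible $S$. So $S$ and $S\cup U$ lead to the same purchase, and we may optimize over the sets $S\supseteq U$, all of which are feasible. For these sets, the strong Markov property gives
\[
\Pr[\cE_\cD\cap\cE(j,S)]=\Pr[\cE(j,S)]\,h(j),
\]
where $h(j)$ is the probability of $\cE_\cD$ for the walk started at $j$. Fix the revenues $h(j)r_j$, and then redirect all transitions out of states in $U$ to $0$. This does not change the value of any $S\supseteq U$, and adding $U$ to any set now cannot lower its value. Hence it suffices to solve the unconditional problem for the new chain and add $U$ to the solution.

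It remains to compute $h$ for the original chain. For $B\subseteq[k]$, let $h_B(i)$ be the probability that the walk from $i$ satisfies the transactions indexed by $B$. Then $h_\varnothing=1$ and $h=h_{[k]}$. For $B\ne\varnothing$, put $B_i:=\{\ell\in B\mid i\in(S_\ell)_+\}$. We have
\[
h_B(i)=\begin{cases}
\sum_j\rho_{ij}h_B(j)&\text{if }B_i=\varnothing,\\
h_{B\setminus B_i}(i)&\text{if }B_i\ne\varnothing\text{ and }j_\ell=i\text{ for all }\ell\in B_i,\\
0&\text{otherwise.}
\end{cases}
\]
Given the values for smaller sets, this linear system is nonsingular because the walk reaches $0$. We solve the $2^k-1$ systems in order of $|B|$. Once their coefficients are scaled to integers, the product of their determinants is a common denominator for all the values. So the bit lengths are also polynomial in $2^k$ and the input length.
\end{proof}

\end{document}
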